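\documentclass[10pt]{amsart}
\usepackage{amsfonts,amssymb}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\x}{\vk{x}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HC}{\overline{\mathcal{H}}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title[Limit laws of maxima of Gaussian arrays]{The Limit Laws of Maxima of Weakly Dependent Stationary Gaussian Triangular Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Hashorva, Peng and Weng (2015) found a family of max-stable limits for the componentwise maxima of stationary, time-reversible Gaussian triangular arrays under a H\"usler--Reiss condition. We ask which limits such arrays can have if every short-range assumption is removed, only Berman's condition at lags beyond some $l_n=o(n)$ is kept, and any linear normalization is allowed. We prove that, up to location and scale, the limits with non-degenerate margins form exactly the weak closure of their family. This closure contains the logistic, nested logistic, Galambos and Dirichlet distributions. All its members have a log-concavity property which, apart from trivial cases, rules out the asymmetric logistic, Marshall--Olkin and extremal $t$ distributions.

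\section{Introduction}

Take $n$ independent copies of a bivariate normal vector with standard margins and correlation $\rho(n)$, denote the componentwise maxima by $M_n^{(1)},M_n^{(2)}$, and write
\[
u_n(x)=\sqrt{2\ln n}+\frac{2x-\ln(4\pi\ln n)}{2\sqrt{2\ln n}}.
\]
H\"usler and Reiss (1989) proved that $(1-\rho(n))\ln n\to\lambda\in[0,\infty]$ implies
\begin{equation}\label{HR}
\pk{M_n^{(1)}\le u_n(x),M_n^{(2)}\le u_n(y)}\to
\exp\Bigl(-e^{-x}\Phi\bigl(\sqrt\lambda+\tfrac{y-x}{2\sqrt\lambda}\bigr)-e^{-y}\Phi\bigl(\sqrt\lambda+\tfrac{x-y}{2\sqrt\lambda}\bigr)\Bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function. Independent and identically distributed observations admit no other limit; see Kabluchko, Schlather and de Haan (2009).

Serial dependence enlarges the set of limits. For each $n$, let $\vk X_{n,k}=(X_{n,k}^{(1)},\ldots,X_{n,k}^{(d)})$, $k\in\Z$, be a stationary Gaussian sequence with standard margins which is time-reversible, that is,
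\begin{equation}\label{rev}
\E\{X_{n,k}^{(i)}X_{n,l}^{(j)}\}=\rho_{ij}(|k-l|,n),
\end{equation}
and put $M_n^{(i)}=\max_{1\le k\le n}X_{n,k}^{(i)}$. Extending the univariate theorem of Hsing, H\"usler and Reiss (1996), Hashorva, Peng and Weng (2015) assumed that
\begin{equation}\label{delta}
(1-\rho_{ij}(k,n))\ln n\to\delta_{ij}(k)\in[0,\infty],\qquad \delta_{ij}(k)>0\ \text{ for }k\ge1,
\end{equation}
and that, for some integers $l_n=o(r_n)$, $r_n=o(n)$, with $\rho$ short for $\rho_{ij}(k,n)$,
\begin{gather}
\frac{n^2}{r_n}\sum_{i,j}\sum_{k=l_n}^n|\rho|\exp\Bigl(-\frac{2\ln n-\ln\ln n}{1+|\rho|}\Bigr)\to0,\label{long}\\
\lim_{m\to\infty}\limsup_{n\to\infty}\sum_{i,j}\sum_{k=m}^{r_n}n^{-\frac{1-\rho}{1+\rho}}\frac{(\ln n)^{-\rho/(1+\rho)}}{\sqrt{1-\rho^2}}=0.\label{short}
\end{gather}
Their Theorem 2.1 states that then
\begin{equation}\label{HPW}
\pk{M_n^{(i)}\le u_n(x_i),\ 1\le i\le d}\to e^{-V^\delta(\x)},\qquad V^\delta(\x)=\sum_{i=1}^d\vartheta_i(\x)e^{-x_i}.
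\end{equation}
Each $\vartheta_i(\x)$ is a probability of infinitely many inequalities for an exponential variable and a Gaussian sequence determined by $\delta$; an equivalent formula is \eqref{VN} below. The margins of the limit are $\exp(-\theta_ie^{-x})$, where $\theta_i$ is the extremal index of the $i$th component.

Formula \eqref{HPW} has infinitely many parameters, and it is not apparent which distributions it describes. Can it approximate every max-stable distribution, or at least the models in common use? Moreover, \eqref{short} keeps the clusters of exceedances bounded. Without it the extremal indices may vanish, and the normalization $u_n$ has to be changed. Do further limits appear then?

We answer these questions for arrays that satisfy only the condition of Berman (1964) in the form
\begin{equation}\label{B}
\Delta_n\ln n\to0,\qquad \Delta_n=\max_{i,j}\max_{l_n\le k\le n}|\rho_{ij}(k,n)|,\qquad\text{for some positive integers } l_n=o(n).
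\end{equation}
Nothing is assumed at lags below $l_n$. The possible limits turn out to be the weak closure of the family \eqref{HPW}, up to location and scale. For $d\ge2$ this closure is strictly larger than the family and contains several classical models that are not usually associated with the normal distribution. It does not contain all max-stable distributions, because stationarity forces a log-concavity property.

Other extensions of \eqref{HR} go in different directions. Hashorva and Weng (2013) gave conditions under which serial dependence leaves the limit unchanged, and French and Davis (2013) treated univariate random fields. Engelke, Kabluchko and Schlather (2015) obtained max-mixtures of H\"usler--Reiss distributions from independent, non-identically distributed normal vectors. Bai and D\"uker (2025) studied nonlinear transforms of a fixed Gaussian sequence.

The results are stated in Section 2 and proved in Section 3.

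\section{Main results}

From now on an array means a stationary Gaussian triangular array with standard margins that satisfies \eqref{rev}. Let $\HH_d$ be the set of limits \eqref{HPW} obtained under \eqref{delta}--\eqref{short} with all $\theta_i>0$, each shifted so that its margins are standard Gumbel. Its weak closure $\HC_d$ consists of max-stable distributions $G=e^{-V}$ with standard Gumbel margins.

\begin{theorem}\label{th1}
i) For every array satisfying \eqref{B} there are constants $a_{n,i}>0$ and $b_{n,i}$ such that each component of
\begin{equation}\label{norm}
\bigl(a_{n,i}(M_n^{(i)}-b_{n,i})\bigr)_{1\le i\le d}
\end{equation}
converges to the standard Gumbel distribution, and every weak limit point of the vector belongs to $\HC_d$.

ii) Every $G\in\HC_d$ is the limit of \eqref{norm} for some array satisfying \eqref{B}.
\end{theorem}

By the convergence of types theorem, other linear normalizations give no further limits with non-degenerate margins, except for changes of location and scale.

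The next theorem describes $\HC_d$ from the inside. A random vector $\vk U\in\R^d$ with $\E e^{U_i}<\infty$ for all $i$ generates the max-stable distribution
\[
G_{\vk U}=e^{-V_{\vk U}},\qquad V_{\vk U}(\x)=\E\max_{1\le i\le d}\frac{e^{U_i-x_i}}{\E e^{U_i}}.
\]
Normal vectors generate the H\"usler--Reiss distributions. Let $A_1,A_2,\ldots$ be independent unit exponential variables.

\begin{theorem}\label{th2}
i) Let $\vk N$ be a normal vector, possibly degenerate, independent of $(A_j)$. Let $c_{ij}<1$ be real numbers with $\sum_jc_{ij}^2<\infty$, and put
\[
U_i=N_i+\sum_{j\ge1}c_{ij}(A_j-1),\qquad 1\le i\le d.
\]
Then $G_{\vk U}\in\HC_d$.

ii) If $e^{-V}\in\HC_d$ and $0<\alpha<1$, then $\exp(-V(\x/\alpha)^\alpha)$ belongs to $\HC_d$. If $G\in\HC_d$ and $G'\in\HC_{d'}$, then $G\otimes G'\in\HC_{d+d'}$.
\end{theorem}

From the outside we have the following restriction, in which $\partial_i^+$ is the right derivative in $x_i$.

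\begin{theorem}\label{th3}
If $e^{-V}\in\HC_d$, then $-\partial_i^+V$ is log-concave on $\R^d$ for each $i$.
\end{theorem}

\begin{corollary}\label{cor}
Let $e^{-V}\in\HC_2$ have tail dependence coefficient $\chi=2-V(0,0)\in(0,1)$.

i) Its spectral measure has no atoms, either at the endpoints or in the interior.

ii) Define $\alpha\in(0,1)$ by $\alpha(1-\alpha)^{(1-\alpha)/\alpha}=1-\chi$. Then
\begin{equation}\label{env}
V(z,0)\le1+(1-\chi)e^{-z/\alpha},\qquad z\ge0.
\end{equation}
For every $\chi\in(0,1)$, some member of $\HC_2$ attains equality for all $z\ge0$.
\end{corollary}

For a general max-stable distribution, the best bound of the form \eqref{env} has $1$ in place of $\alpha$.

The last theorem shows that the closure is needed in Theorem \ref{th1}, even for simple arrays with a fixed correlation.

\begin{theorem}\label{th4}
Fix $\rho,\beta\in(0,1)$.

i) Let $\zeta_k,\xi_k^{(i)}$ be independent standard normal variables, let $l=[n^\beta]$, and put
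\[
X_{n,k}^{(i)}=\sqrt{\rho/l}\,(\zeta_{k+1}+\cdots+\zeta_{k+l})+\sqrt{1-\rho}\,\xi_k^{(i)}.
\]
If $\rho+\beta>1$, then \eqref{norm} converges to the logistic distribution
\[
\exp\Bigl(-\Bigl(\sum_{i=1}^de^{-x_i/\alpha}\Bigr)^{\alpha}\Bigr),\qquad \alpha=\sqrt{\frac{(1-\rho)(1-\beta)}{\rho\beta}}.
\]

ii) Let a bivariate array satisfy \eqref{B} with $l_n\le n^\beta$, and let $\rho_{12}(k,n)\le\rho$ for all $k,n$. Then a limit point of \eqref{norm} can belong to $\HH_2$ only if its components are independent. In particular, it is not a H\"usler--Reiss distribution with $\lambda<\infty$.
\end{theorem}

\begin{remark}
i) If $\Gamma_s$ is a gamma variable with shape $s$, the Weierstrass product for the gamma function gives
\[
\ln\Gamma_s-\E\ln\Gamma_s\stackrel{d}{=}-\sum_{j\ge1}\frac{A_j-1}{s+j-1}.
\]
Hence Theorem \ref{th2} i) covers $U_i=\kappa\ln\Gamma_{s_i}$ with independent gamma variables and $\kappa>-\min_is_i$. This is the scaled extremal Dirichlet family of Belzile and Ne\v{s}lehov\'a (2017). It contains the logistic model ($s_i=1$, $\kappa<0$), the model of Galambos (1975) ($s_i=1$, $\kappa>0$) and the Dirichlet model of Coles and Tawn (1991) ($\kappa=1$). Repeated use of part ii) gives the nested logistic models of Tawn (1990).

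ii) Corollary \ref{cor} excludes the bivariate Marshall--Olkin and max-linear distributions, the extremal $t$ distributions (see Opitz (2013)) and the asymmetric logistic distributions, unless they reduce to independence, complete dependence or the symmetric logistic model. By Theorem \ref{th1}, distributions with such a bivariate margin are excluded too. Stationarity matters here: independent observations, half with correlation one and half with correlation zero, have a Marshall--Olkin limit.

iii) Let $\vk U=(0,D)$ with $\E e^D<\infty$. For $G_{\vk U}\in\HC_2$ it is necessary that $D$ has a log-concave distribution function. It is sufficient that $D$ has a totally positive (P\'olya frequency) density, since by Schoenberg (1951) $D$ then has the form in Theorem \ref{th2} i), up to a constant. We do not know whether the condition of Theorem \ref{th3} is sufficient.

iv) Condition \eqref{B} cannot simply be omitted from Theorem \ref{th1}, since strongly dependent Gaussian sequences can have asymptotically normal maxima; see Mittal and Ylvisaker (1975).
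\end{remark}

\section{Proofs}

Write $\bar\Phi=1-\Phi$. We use two classical results. By Pr\'ekopa (1973), integrating a log-concave function over some of its variables leaves a log-concave function. By Ehrhard (1983), $\x\mapsto\Phi^{-1}(\pk{\vk\xi\le\x})$ is concave for every normal vector $\vk\xi$. We also use repeatedly that $G_{\vk U}$ is unchanged when constants are added to the $U_i$, and that $G_{\vk U^{(m)}}\to G_{\vk U}$ if $\vk U^{(m)}\to\vk U$ in distribution and the variables $e^{U_i^{(m)}}$ are uniformly integrable.

Under \eqref{delta}, put
\[
V_N^\delta(\x)=\lim_{n\to\infty}n\pk{X_{n,k}^{(i)}>u_n(x_i)\text{ for some }i\le d,\ 1\le k\le N}.
\]
This is a H\"usler--Reiss exponent function in dimension $Nd$; see H\"usler and Reiss (1989) and Kabluchko (2011). If $\delta$ is finite, then
\begin{equation}\label{BR}
V_N^\delta(\x)=\E\max_{i\le d,\,1\le k\le N}\exp\bigl(B_i(k)-\tfrac12\operatorname{Var}B_i(k)-x_i\bigr)
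\end{equation}
for any centered Gaussian family with $\operatorname{Var}(B_i(k)-B_j(l))=4\delta_{ij}(|k-l|)$. In general $V_N^\delta$ is a sum of such expressions, one for each class of indices $(i,k)$ at finite $\delta$-distance from each other. By Lemma 3.3 of Hashorva, Peng and Weng (2015), $V_N^\delta-V_{N-1}^\delta$ is the sum in \eqref{HPW} with the inequalities defining $\vartheta_i$ restricted to the first $N$ times. It therefore decreases to $V^\delta$, and
\begin{equation}\label{VN}
V^\delta=\lim_{N\to\infty}V_N^\delta/N=\inf_NV_N^\delta/N.
\end{equation}

The first lemma turns any stationary reversible Gaussian sequence into a member of $\HH_d$, by means of the Gaussian kernel in the model of Smith (1990).

\begin{lemma}\label{le1}
i) The members of $\HH_d$ that come from arrays satisfying \eqref{B} are dense in $\HH_d$.

ii) Let $(W_i(k))_{i\le d}$, $k\in\Z$, be a stationary reversible Gaussian sequence with arbitrary means and variances. Let $\tau$ be independent of it and uniform on $[0,1]$, let $\ve>0$, and put
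\begin{equation}\label{pen}
U_i=\max_{k\in\Z}\bigl(W_i(k)-\ve^2(k-\tau)^2/2\bigr).
\end{equation}
Then $G_{\vk U}\in\HH_d$.
\end{lemma}

\begin{proof}
Suppose first that $\delta_{ii}(0)=0$, that $\delta_{ij}(k)\ge ck^2$ for some $c>0$, and that the kernel $\exp(-t\delta_{ij}(|k-l|))$ is positive semidefinite for all $t>0$. Then
\[
\rho_{ij}(k,n)=\exp(-\delta_{ij}(k)/\ln n)
\]
defines an array satisfying \eqref{delta}. Take $l_n=\lceil\ln^2n\rceil$ and $r_n=l_n^2$. For $k\ge l_n$ the correlations are at most $e^{-c\ln^3n}$, which gives \eqref{long} and \eqref{B}. With $y=(1-\rho)\ln n\ge\frac12\min(ck^2,\ln n)$, the summand in \eqref{short} equals
\[
\frac{e^{-y/(1+\rho)}(\ln n)^{(1-\rho)/(2+2\rho)}}{\sqrt{y(1+\rho)}}\le y^{-1/2}e^{-y/4}.
\]
Hence \eqref{short} holds as well, and \eqref{HPW} applies.

i) Let $\delta$ come from a member of $\HH_d$. The kernel $e^{-t\delta}$ is positive semidefinite, being the limit of $\exp(-t(1-\rho_{ij}(\cdot,n))\ln n)$. So the preceding paragraph applies to $\delta^\ve_{ij}(k)=\delta_{ij}(k)+\ve^2k^2/4$. Passing from $\delta$ to $\delta^\ve$ multiplies the terms in \eqref{BR} by $\exp(\ve k\xi-\ve^2k^2/2)$, where $\xi$ is an independent standard normal variable. Thus $V_N^{\delta^\ve}\ge V_N^\delta$ by Jensen's inequality, and $V_N^{\delta^\ve}\to V_N^\delta$ as $\ve\to0$. By \eqref{VN}, $V^{\delta^\ve}\to V^\delta$. The same argument applies to the extremal indices.

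ii) We may assume that $W$ is centered, with variances $\sigma_i^2$. Define $\delta$ by $B_i(k)=W_i(k)+\ve k\xi$. Since $4\delta$ is a squared Hilbert distance, $e^{-t\delta}$ is positive semidefinite and the first paragraph applies. Integrate over $\xi=\ve(j+s)$, $j\in\Z$, $s\in[0,1]$, in \eqref{BR}. By stationarity,
\[
V_N^\delta(\x)=\frac{\ve}{\sqrt{2\pi}}\sum_{j\in\Z}\E\max_{i\le d,\,1-j\le k\le N-j}\exp\Bigl(W_i(k)-\frac{\ve^2(k-\tau)^2}2-\frac{\sigma_i^2}2-x_i\Bigr).
\]
The terms with $j\notin[1,N]$ have a sum bounded in $N$. The other terms converge to the expectation of the unrestricted maximum as $\min(j,N-j)\to\infty$, and are bounded by it. Hence
\[
V^\delta(\x)=\frac{\ve}{\sqrt{2\pi}}\,\E\max_ie^{U_i-\sigma_i^2/2-x_i},
\]
which is $V_{\vk U}$ after a shift.
\end{proof}

When the extremal index vanishes, the relevant levels can be too low for Berman's inequality to be useful. We replace it by a bound that involves only the exceedance probabilities of whole blocks. The conditioning at the start of the proof is familiar from density bounds for Gaussian maxima; see Chernozhukov, Chetverikov and Kato (2015).

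\begin{lemma}\label{le2}
Let finitely many jointly normal standard variables $\xi_k$ be divided into groups $I_1,\ldots,I_q$, with correlations between different groups at most $\Delta$ in absolute value. Let $0\le x_k\le x$, $K\ge2$ and $H=K(x+1)$. Put $E_j=\{\max_{k\in I_j}(\xi_k-x_k)>0\}$, $p_j=\pk{E_j}$ and $\Sigma=\sum_jp_j$. Then
\begin{gather}
\pk{E_1\cap E_2}\le4e^{\Delta H^2}p_1p_2,\label{pair}\\
\Bigl|\mathbb P\Bigl(\bigcap_jE_j^c\Bigr)-\prod_j(1-p_j)\Bigr|\le\frac{2\Sigma}{K-1}+2\Delta H^2e^{\Delta H^2}\Sigma^2.\label{prod}
\end{gather}
\end{lemma}

\begin{proof}
Let $T_j=\max_{k\in I_j}(\xi_k-x_k)$. Fix $k\in I_j$ and condition on the residuals of all the variables after regression on $\xi_k$. Since correlations are at most one, the event that $k$ is the first index attaining $T_j$ becomes $\{\xi_k>c\}$ for some $c\in[-\infty,\infty]$, up to a null set. The normal hazard rate is at most $x+1$ on $(-\infty,x]$, so
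\[
\bar\Phi(c\vee(x_k-s))\le e^{(x+1)s}\bar\Phi(c\vee x_k),\qquad s\ge0.
\]
Taking expectations and summing over $k$ gives $\pk{T_j>-s}\le e^{(x+1)s}p_j$. Therefore $f_j=\min(1,e^{HT_j})\ge1_{E_j}$ satisfies
\begin{equation}\label{soft}
\E f_j=\int_0^\infty He^{-Hs}\pk{T_j>-s}\,ds\le\frac{K}{K-1}p_j.
\end{equation}

The function $f_j$ is nondecreasing in each variable and $\sum_k\partial_kf_j\le Hf_j$. Both properties survive mollification, which justifies the following differentiations. Let $\E_t$ denote expectation when all correlations between different groups are multiplied by $t\in[0,1]$. The Gaussian interpolation formula gives
\[
\frac{d}{dt}\E_tf_jf_{j'}\le\Delta H^2\E_tf_jf_{j'},\qquad j\ne j'.
\]
Hence $\E_tf_jf_{j'}\le4e^{\Delta H^2}p_jp_{j'}$, which proves \eqref{pair}. The same formula gives
\[
\Bigl|\frac{d}{dt}\E_t\prod_j(1-f_j)\Bigr|\le\Delta H^2\sum_{j<j'}\E_tf_jf_{j'}\le2\Delta H^2e^{\Delta H^2}\Sigma^2.
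\]
By \eqref{soft}, replacing all $f_j$ by $1_{E_j}$ costs at most $\Sigma/(K-1)$ at each of $t=0$ and $t=1$.
\end{proof}

In the next two lemmas we assume \eqref{B} and fix integers $r=r_n$ with $l_n=o(r)$ and $r=o(n)$. Let $z_n=\bar\Phi^{-1}(r/n)$, so that $z_n\to\infty$. By Mills' ratio,
\begin{equation}\label{mills}
\frac nr\bar\Phi(y_n)\to e^{-t}\quad\text{if and only if}\quad z_n(y_n-z_n)\to t.
\end{equation}
Let $P_n(\vk v)$ be the probability that $X_{n,k}^{(i)}>v_i$ for some $i\le d$ and $1\le k\le r$. If $\frac nrP_n(\vk v_n)\to e^{-t}$ and $\frac nrP_n(\vk v_n')\to e^{-t'}$, then Ehrhard's inequality and \eqref{mills} yield
\begin{equation}\label{ehr}
\limsup_{n\to\infty}\frac nrP_n\bigl(\lambda\vk v_n+(1-\lambda)\vk v_n'\bigr)\le e^{-\lambda t-(1-\lambda)t'},\qquad 0\le\lambda\le1.
\end{equation}

Consider one component and drop $i$ and $n$ from the notation. Put $p(x)=\pk{\max_{1\le k\le r}X_k>x}$ and, for large $n$, choose $v(t)$ with $p(v(t))=e^{-t}r/n$. The constants in \eqref{norm} will be
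\[
b=v(0),\qquad a=1/(v(1)-v(0)).
\]

\begin{lemma}\label{le3}
For every $t\in\R$,
\begin{equation}\label{marg}
\frac nrp(b+t/a)\to e^{-t},\qquad\frac nr\pk{\max_{1\le k\le l_n}X_k>b+t/a}\to0.
\end{equation}
For every $\gamma<1$ and all large $n$,
\begin{equation}\label{tail}
\frac nrp(b+t/a)\le4e^{-\gamma t}\quad\text{for all }t\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Call a sequence of levels $x=x_n$ regular if $np(x)/r$ stays bounded away from $0$ and $\infty$. Since $\bar\Phi(x)\le p(x)\le r\bar\Phi(x)$, regular levels eventually lie in $[0,2\sqrt{\ln n}]$. At such levels $\Delta_nH^2\to0$ in Lemma \ref{le2}, for every fixed $K$.

Let $x$ be regular and $p'=\pk{\max_{1\le k\le l_n}X_k>x}\le p(x)\to0$. For fixed $m$ and large $n$, the block $I=\{1,\ldots,r\}$ contains $m$ intervals of length $l_n$ separated by gaps of length $l_n$. Bonferroni's inequality and \eqref{pair} give $p(x)\ge mp'(1-o(1))$. Since $m$ is arbitrary,
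\begin{equation}\label{gap}
p'=o(r/n).
\end{equation}

O'Brien (1987) counts a cluster by its last exceedance. We count it by its highest point, and put
\[
\tilde p(x)=\pk{X_0>x,\ X_k<X_0\text{ for }-r\le k<0,\ X_k\le X_0\text{ for }0<k\le r}.
\]
The inequalities are jointly linear in $x$ and the Gaussian variables, so $\tilde p$ is log-concave. The translates of this event to the points of $I$ are disjoint, whence $r\tilde p\le p$. If $I$ contains an exceedance but none of these translates occurs, then one of the two adjacent blocks of length $r$ also contains an exceedance. So \eqref{pair} and \eqref{gap} give
\begin{equation}\label{palm}
p(x)-r\tilde p(x)\le2p'+O(p(x)^2)=o(r/n)
\end{equation}
at regular levels.

Fix $T>1$ and let $x(t)$, $|t|\le T$, be the affine function with $x(\pm T)=v(\pm T)$. These levels are regular. Log-concavity of $\tilde p$ and \eqref{palm} show that $\liminf\frac nrp(x(t))\ge e^{-t}$, while \eqref{ehr} with $d=1$ gives the opposite bound. Thus $\frac nrp(x(t))\to e^{-t}$. By monotonicity, $v(0)=x(o(1))$ and $v(1)=x(1+o(1))$, so $b+t/a=x(t+o(1))$ for $|t|<T$. As $T$ is arbitrary, this and \eqref{gap} prove \eqref{marg}.

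For \eqref{tail} we compare $p$ and $\tilde p$ at all levels $x\ge b$. Suppose that $I$ contains an exceedance, and consider the first point at which the maximum over $\{-2r+1,\ldots,3r\}$ is attained. If it lies in $\{-r+1,\ldots,2r\}$, a translate of the event defining $\tilde p$ occurs there. Otherwise one of the two outermost blocks of length $r$ contains an exceedance. By \eqref{pair} with $K=2$,
\[
p(x)\le3r\tilde p(x)+8e^{4\Delta_n(x+1)^2}p(x)^2.
\]
Now $e^{4\Delta_n(x+1)^2}p(x)\to0$ uniformly in $x\ge b$. Indeed, $p(x)\le r/n$ if $x\le2\sqrt{\ln n}$, and $p(x)\le ne^{-x^2/2}\le e^{-x^2/4}$ otherwise. Hence $p\le4r\tilde p$ on $[b,\infty)$ for large $n$. Finally, log-concavity gives
\[
\tilde p(b+t/a)\le\tilde p(b)\bigl(\tilde p(b+1/a)/\tilde p(b)\bigr)^t,\qquad t\ge1,
\]
where $\tilde p(b)\le1/n$ and the ratio tends to $e^{-1}$.
\end{proof}

Put $Y_i(k)=a_{n,i}(X_{n,k}^{(i)}-b_{n,i})$ and
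\[
V_n(\x)=\frac nr\pk{Y_i(k)>x_i\text{ for some }i\le d,\ 1\le k\le r}.
\]

\begin{lemma}\label{le4}
Every subsequence has a further subsequence along which $V_n$ converges pointwise to a continuous function $V$ satisfying $V(\x+t\vk1)=e^{-t}V(\x)$. Along it, for every continuous $\omega:[0,1]\to\R$,
\begin{equation}\label{curve}
\pk{Y_i(k)\le x_i+\omega(k/n)\text{ for all }i\le d,\ 1\le k\le n}\to\exp\Bigl(-V(\x)\int_0^1e^{-\omega(s)}ds\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The functions $V_n$ are monotone, and \eqref{marg} gives
\[
\limsup_n|V_n(\x)-V_n(\x')|\le\sum_i|e^{-x_i}-e^{-x_i'}|.
\]
A diagonal argument produces a continuous limit $V$ with $\max_ie^{-x_i}\le V(\x)\le\sum_ie^{-x_i}$. By \eqref{ehr}, $\ln V$ is convex. Thus $t\mapsto t+\ln V(\x+t\vk1)$ is convex and bounded on $\R$, and so it is constant.

By monotonicity it suffices to prove \eqref{curve} for step functions $\omega$. Divide $\{1,\ldots,n\}$ into blocks of length $r$ separated by gaps of length $l_n$. By \eqref{marg} we may disregard the gaps, the last incomplete block, and the boundedly many blocks on which $\omega$ jumps. For the remaining blocks, the exceedance probabilities tend to zero uniformly, and their sum tends to $\int_0^1V(\x+\omega(s)\vk1)\,ds$. Apply \eqref{prod}, and let $n\to\infty$ and then $K\to\infty$.
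\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
i) By Lemma \ref{le4} with $\omega=0$, the margins of \eqref{norm} converge to the standard Gumbel distribution, and every limit point is a max-stable distribution $G=e^{-V}$. We work along a subsequence as in that lemma. The idea is to use a single row of the array as the sequence $W$ in Lemma \ref{le1}.

Fix $\alpha\in(0,1)$ and $R\ge1$, and put
\[
U_i^{(n)}=\max_{k\in\Z}\Bigl(\alpha Y_i(k)-\frac{R^2(k-\tau)^2}{2n^2}\Bigr).
\]
Then $G_{\vk U^{(n)}}\in\HH_d$ for every $n$. Let $\hat U_i^{(n)}$ be the same maximum taken over $-n/2<k\le n/2$, and let $\vk Z$ have distribution $G$. By stationarity and \eqref{curve},
\[
\hat{\vk U}^{(n)}\stackrel{d}{\to}\alpha\vk Z+(\alpha\ln c_R)\vk1,\qquad c_R=\int_{-1/2}^{1/2}e^{-R^2s^2/(2\alpha)}ds.
\]
By \eqref{tail} with $\gamma\in(\alpha,1)$, the variables $\exp(\alpha\max_{1\le k\le n}Y_i(k))$ are bounded in $L^q$ for some $q>1$. Hence the $\exp(\hat U_i^{(n)})$ are uniformly integrable.

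If $j\ne0$, $n\ge4$ and $(j-\frac12)n<k\le(j+\frac12)n$, then $|k-\tau|\ge|j|n/4$. Stationarity alone therefore gives
\[
0\le\E\bigl(e^{U_i^{(n)}}-e^{\hat U_i^{(n)}}\bigr)\le C\sum_{j\ne0}e^{-R^2j^2/32},
\]
where $C$ depends on neither $n$ nor $R$. The right side is $o(c_R^\alpha)$ as $R\to\infty$, because $c_R$ is of order $1/R$. Consequently
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\bigl|V_{\vk U^{(n)}}(\x)-V_{\alpha\vk Z}(\x)\bigr|=0.
\]
The variable $\max_i(Z_i-x_i/\alpha)$ is a standard Gumbel variable shifted by $\ln V(\x/\alpha)$, so $V_{\alpha\vk Z}(\x)=V(\x/\alpha)^\alpha$. We have shown that
\begin{equation}\label{power}
\exp\bigl(-V(\x/\alpha)^\alpha\bigr)\in\HC_d.
\end{equation}
Letting $\alpha\to1$ gives $G\in\HC_d$. More precisely, $G$ is a limit of distributions generated by vectors of the form \eqref{pen}.

ii) By Lemma \ref{le1} i), there are $G_m\to G$ such that $G_m$ is the limit for an array satisfying \eqref{B} with $l_n=\lceil\ln^2n\rceil$. Choose $n_1<n_2<\cdots$ so that, for $n\ge n_m$, the $m$th array has $\Delta_n\ln n\le1/m$ and its normalized maxima are within $1/m$ of $G_m$ in the Prokhorov metric. For $n_m\le n<n_{m+1}$, take the $n$th row from the $m$th array. The resulting array satisfies \eqref{B} and has the limit $G$.
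\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
i) Let $m_1,\ldots,m_J$ be distinct odd primes and $h_j=\bar\Phi^{-1}(1/m_j)$. Let $\xi_j(k)$, $k\in\Z/m_j\Z$, $j\le J$, be standard normal variables, independent of each other and of $\vk N$. For $\alpha_{ij}\in(0,1)$, put
\[
W_i(k)=N_i+\sum_{j=1}^J\alpha_{ij}h_j\bigl(\xi_j(k\bmod m_j)-h_j\bigr).
\]
This sequence is stationary, reversible and periodic. By the Chinese remainder theorem,
\[
\max_kW_i(k)=N_i+\sum_{j=1}^J\alpha_{ij}h_j\bigl(\max_k\xi_j(k)-h_j\bigr).
\]
This maximum differs from \eqref{pen} by at most $\ve^2(m_1\cdots m_J)^2/2$. Letting $\ve\to0$ in Lemma \ref{le1} ii), we see that the vector of these maxima generates a member of $\HC_d$.

Now let the primes tend to infinity. The variables $h_j(\max_k\xi_j(k)-h_j)$ converge to independent standard Gumbel variables $\Lambda_j$. They exceed $t\ge0$ with probability at most $m_j\bar\Phi(h_j+t/h_j)\le e^{-t}$, which gives uniform integrability. Hence $(N_i+\sum_j\alpha_{ij}\Lambda_j)_{i\le d}$ generates a member of $\HC_d$.

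Take $\alpha_{ij}=1-\eta(1-c_{ij})$ with $\eta>0$ small. Substituting $\Lambda_j=t_j/\eta$ in the Gumbel density, we obtain
\[
\eta^J\E\max_ie^{N_i+\sum_j\alpha_{ij}\Lambda_j-x_i}
=\E\int_{\R^J}\max_ie^{N_i+\sum_jc_{ij}t_j-x_i}\prod_{j=1}^Je^{-t_j}\exp(-e^{-t_j/\eta})\,d\vk t.
\]
As $\eta\to0$, $\exp(-e^{-t/\eta})\to1_{\{t>0\}}$ for $t\ne0$, and this factor is at most $\exp(-e^{-t})$ when $t<0$ and $\eta\le1$. By dominated convergence, the right side tends to $\E\max_i\exp(N_i+\sum_jc_{ij}A_j-x_i)$. The same holds for each component separately, so the factor $\eta^J$ cancels on normalization. This proves the claim for finite sums.

For infinite sums let $J\to\infty$. The partial sums converge almost surely. Their exponentials are bounded in $L^q$ for some $q>1$, since $\sup_jc_{ij}<1$ and $\sum_jc_{ij}^2<\infty$.

ii) By Theorem \ref{th1} ii), $e^{-V}$ is the limit for an array satisfying \eqref{B}, so \eqref{power} applies. For the product, place two independent arrays side by side and use Theorem \ref{th1}.
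\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
First let $\vk U$ be as in \eqref{pen}. After a shift of $\x$ we may take $V(\x)=\E\max_je^{U_j-x_j}$, and then
\[
-\partial_i^+V(\x)=\E\bigl\{e^{U_i-x_i};\ U_j-x_j<U_i-x_i\text{ for all }j\ne i\bigr\}.
\]
Almost surely each maximum in \eqref{pen} is attained, and at a single time, because $\tau$ has a density. Decompose the expectation according to the time at which $U_i$ is attained, and move that time to $0$ by stationarity. The translates of the range of $\tau$ fill the real line, so
\[
-\partial_i^+V(\x)=\int_\R\E\bigl\{e^{W_i(0)-\ve^2s^2/2-x_i};\ C(s,\x)\bigr\}\,ds,
\]
where $C(s,\x)$ is the event that
\[
W_j(k)-x_j-\ve^2k^2/2+\ve^2ks<W_i(0)-x_i\quad\text{for all }(j,k)\ne(i,0).
\]
These inequalities are jointly linear in $(W,s,\x)$, and the integrand is log-concave. If only $|k|\le m$ is retained, the integral is log-concave in $\x$ by Pr\'ekopa's theorem. Letting $m\to\infty$ shows that $-\partial_i^+V$ is log-concave.

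A second application of Pr\'ekopa's theorem shows that $V(\x)-V(\x+t\vk e_i)$ is log-concave in $\x$ for each $t>0$, where $\vk e_i$ is the $i$th unit vector. This property passes to pointwise limits. By the proof of Theorem \ref{th1}, it therefore holds throughout $\HC_d$. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
i) Write $V(x,y)=\E\max(Z_1e^{-x},Z_2e^{-y})$ with $Z_i\ge0$ and $\E Z_i=1$. The function
\[
F(t)=-\partial_1^+V(0,t)=\E\{Z_1;\ Z_2<e^tZ_1\}
\]
is nondecreasing and log-concave, and $F(\infty)=1$. If $\pk{Z_1>0=Z_2}>0$, then $\ln F$ is bounded and concave, hence constant. This forces $Z_1Z_2=0$ and $\chi=0$. The other endpoint is treated symmetrically.

If $\pk{Z_2=e^tZ_1>0}>0$, then $F$ jumps at $t$. By log-concavity $F$ vanishes to the left of $t$, so $Z_2\ge e^tZ_1$ almost surely. By symmetry $Z_2\le e^tZ_1$. Hence $Z_1=Z_2$ and $\chi=1$.

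ii) The function $\alpha\mapsto\alpha(1-\alpha)^{(1-\alpha)/\alpha}$ increases from $0$ to $1$, so $\alpha$ is well defined. The function
\[
g(z)=V(z,0)-1=\int_z^\infty-\partial_1^+V(s,0)\,ds
\]
is log-concave, with $g(0)=1-\chi$. At $z_0=\ln(1-\alpha)<0$ we have
\[
g(z_0)\ge e^{-z_0}-1=\frac{\alpha}{1-\alpha}=g(0)e^{-z_0/\alpha}.
\]
Concavity of $\ln g$ now gives \eqref{env}. For $\vk U=(\alpha A_1,0)$, which is covered by Theorem \ref{th2}, we have
\[
g(z)=\E\bigl((1-\alpha)e^{\alpha A_1-z}-1\bigr)_+=\alpha(1-\alpha)^{(1-\alpha)/\alpha}e^{-z/\alpha},\qquad z\ge0.\qedhere
\]
\end{proof}

The array in Theorem \ref{th4} i) is a stationary version of the two-level generalized random energy model of Derrida (1985), whose extremes were determined by Bovier and Kurkova (2004). The proof reflects the representation of the logistic distribution as a mixture of independent Gumbel variables; see Tawn (1990).

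\begin{proof}[Proof of Theorem \ref{th4}]
Put $w=\sqrt{2\ln n}$ and $r=l_n\lceil\ln n\rceil$, with $l_n=l$ in part i).

i) Write $X_{n,k}^{(i)}=\sqrt\rho S_k+\sqrt{1-\rho}\,\xi_k^{(i)}$. We first determine the constants $a$ and $b$, which we take to be the same for all components. Put
\[
y(s)=\frac{s-\sqrt{(1-\rho)\beta}}{\sqrt\rho},\qquad s_0=\sqrt{\rho(1-\beta)}+\sqrt{(1-\rho)\beta}.
\]
The $S_k$, $1\le k\le r$, are distributed as unit increments of a Brownian motion on an interval of length $O(\ln n)$, so $\E\max_{1\le k\le r}S_k=o(w)$. Gaussian concentration and a union bound give, for $y\ge0$,
\begin{equation}\label{LD}
\pk{\max_{1\le k\le r}S_k>yw}\le n^{-y^2+o(1)},\qquad
\pk{\max_{1\le k\le r}\xi_k^{(i)}>yw}\le n^{-(y^2-\beta)_++o(1)}.
\end{equation}
Since $\alpha<1$, for $s$ near $s_0$ the convex function $(y_1)_+^2+((y_2)_+^2-\beta)_+$ attains its minimum over the half-plane $\sqrt\rho y_1+\sqrt{1-\rho}\,y_2\ge s$ at $(y(s),\sqrt\beta)$. By independence, $p(sw)\le n^{-y(s)^2+o(1)}$.

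Conversely, given $S_1>yw$ with $y>0$, regression on $S_1$ shows that, with probability tending to one, $S_k\ge(y-o(1))w$ for all $1\le k\le l/\ln n$. The maximum of $\xi_k^{(i)}$ over these $k$ is $(\sqrt\beta+o_P(1))w$. Hence $p(sw)=n^{-y(s)^2+o(1)}$ for $s$ near $s_0$.

Thus the concave functions $s\mapsto\bar\Phi^{-1}(p(sw))/w$ converge to $y(s)$ near $s_0$, and their slopes converge locally uniformly to $1/\sqrt\rho$. As $y(s_0)^2=1-\beta$, both $v(0)$ and $v(1)$ are $(s_0+o(1))w$. By \eqref{mills}, $v(1)-v(0)\sim\sqrt\rho/z_n$. Therefore
\[
b\sim s_0w,\qquad a\sim w\sqrt{(1-\beta)/\rho}.
\]

Given $(S_k)$, the distribution function of \eqref{norm} is $\exp(-\sum_iQ_n(x_i))$, where
\[
Q_n(x)=-\sum_{k=1}^n\ln\Phi\Bigl(\frac{b+x/a-\sqrt\rho S_k}{\sqrt{1-\rho}}\Bigr).
\]
Fix a small $\ve>0$. By \eqref{LD}, with probability tending to one no $S_k$ in this sum exceeds $(\sqrt{1-\beta}+\ve)w$.

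The terms with $S_k\le(\sqrt{1-\beta}-\ve)w$ have expected sum at most $n^{1-m_\ve+o(1)}$, where $m_\ve$ is the minimum of $y_1^2+y_2^2$ subject to
\[
\sqrt\rho y_1+\sqrt{1-\rho}\,y_2\ge s_0,\qquad y_1\le\sqrt{1-\beta}-\ve.
\]
On the line bounding the first constraint, $y_1^2+y_2^2$ equals $1$ at $y_1=\sqrt{1-\beta}$ and is smallest at $y_1=\sqrt\rho s_0>\sqrt{1-\beta}$. Hence $m_\ve>1$, and these terms are negligible.

In each remaining term the argument of $\Phi$ is $(\sqrt\beta+O(\ve))w$. By Mills' ratio, replacing $0$ by $x$ multiplies such a term by $e^{-x/\alpha+O(\ve)}$. Letting $\ve\to0$, we get
\[
Q_n(x)=\bigl(e^{-x/\alpha}+o_P(1)\bigr)Q_n(0)+o_P(1).
\]
Define $x_*$ by $e^{-x_*/\alpha}=\sum_ie^{-x_i/\alpha}$. Since the margins converge to the Gumbel distribution,
\[
\E e^{-\sum_iQ_n(x_i)}=\E e^{-Q_n(x_*)}+o(1)\to\exp(-e^{-x_*}),
\]
which is the stated limit.

ii) Let $e^{-V}$ be a limit point, and let $T_i=\max_{1\le k\le r}X_{n,k}^{(i)}$. Realize the variables as scalar products of a standard normal vector with unit vectors. On the event that $k$ is the first index attaining $T_1$, translate the normal vector by $s>0$ times the unit vector of $X_{n,k}^{(1)}$. Then $k$ is still the first such index, $T_1$ increases by $s$, and $T_2$ increases by at most $\rho s$. The translated events are thus disjoint for different $k$, and a change of variables gives
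\begin{equation}\label{shift}
\pk{T_1>x+s,\ T_2\le y+\rho s}\ge\E\bigl\{e^{-sT_1-s^2/2};\ T_1>x,\ T_2\le y\bigr\}.
\end{equation}
The same holds with the components exchanged. Note also that $\pk{T_i>w}\le r\bar\Phi(w)=o(r/n)$.

Taking $x=b_{n,i}$, $y=\infty$ and $s=1/w$, and using \eqref{marg}, we find that $\limsup a_{n,i}/w\le1$. The Gaussian isoperimetric inequality gives $\bar\Phi^{-1}(p(x+s))\ge\bar\Phi^{-1}(p(x))+s$, so $a_{n,i}\ge(1-o(1))z_n$ by \eqref{mills}. Passing to a subsequence, we may assume that
\[
a_{n,i}/w\to\eta_i\in[\sqrt{1-\beta},1],
\]
and by symmetry that $\eta_1\ge\eta_2$.

Put $g(z)=V(z,0)-1$. Apply \eqref{shift} with $x=b_{n,1}+z/a_{n,1}$, $y=b_{n,2}$ and $s=t/w$, and multiply by $n/r$. In the limit,
\[
e^{-\rho\eta_2t}g\bigl(z+(\eta_1-\rho\eta_2)t\bigr)\ge e^{-t}g(z),\qquad t>0.
\]
Since $g(-\ln2)\ge1$ and $\eta_1-\rho\eta_2\ge\kappa:=(1-\rho)\sqrt{1-\beta}$, it follows that
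\begin{equation}\label{heavy}
g(z)\ge(2e^z)^{-1/\kappa},\qquad z\ge0.
\end{equation}

Now consider a member of $\HH_2$. If all $\delta_{12}(k)$ are infinite, its components are independent by \eqref{VN}. Otherwise let $\lambda=\delta_{12}(k_0)<\infty$. In the definition of $V_N^\delta$, pair $X_{n,k}^{(1)}$ with $X_{n,k+k_0}^{(2)}$. A union bound and \eqref{HR} give, for $x>y$,
\[
V_N^\delta(x,y)-V_N^\delta(\infty,y)\le Ne^{-x}\Phi\Bigl(\sqrt\lambda+\frac{y-x}{2\sqrt\lambda}\Bigr)+k_0e^{-x},
\]
where the first term is zero if $\lambda=0$. Divide by $N$ and let $N\to\infty$. We see that, for this distribution, $g$ decays faster than every exponential, and the same holds with the components exchanged. This is incompatible with \eqref{heavy}.
\end{proof}

\section*{References}
\begin{itemize}
\itemindent -.35in

\item[] S. Bai and M.-C. D\"uker (2025). On extremes for Gaussian subordination. arXiv:2510.10578.

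\item[] L.R. Belzile and J.G. Ne\v{s}lehov\'a (2017). Extremal attractors of Liouville copulas. {\it J. Multivariate Anal.} {\bf 160}, 68--92.

\item[] S.M. Berman (1964). Limit theorems for the maximum term in stationary sequences. {\it Ann. Math. Statist.} {\bf 35}, 502--516.

\item[] A. Bovier and I. Kurkova (2004). Derrida's generalised random energy models 1: models with finitely many hierarchies. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 40}, 439--480.

\item[] V. Chernozhukov, D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. {\it Probab. Theory Related Fields} {\bf 162}, 47--70.

\item[] S.G. Coles and J.A. Tawn (1991). Modelling extreme multivariate events. {\it J. Roy. Statist. Soc. B} {\bf 53}, 377--392.

\item[] B. Derrida (1985). A generalization of the random energy model which includes correlations between energies. {\it J. Physique Lett.} {\bf 46}, 401--407.

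\item[] A. Ehrhard (1983). Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} {\bf 53}, 281--301.

\item[] S. Engelke, Z. Kabluchko and M. Schlather (2015). Maxima of independent, non-identically distributed Gaussian vectors. {\it Bernoulli} {\bf 21}, 38--61.

\item[] J.P. French and R.A. Davis (2013). The asymptotic distribution of the maxima of a Gaussian random field on a lattice. {\it Extremes} {\bf 16}, 1--26.

\item[] J. Galambos (1975). Order statistics of samples from multivariate distributions. {\it J. Amer. Statist. Assoc.} {\bf 70}, 674--680.

\item[] E. Hashorva, L. Peng and Z. Weng (2015). Maxima of a triangular array of multivariate Gaussian sequence. {\it Statist. Probab. Lett.} {\bf 103}, 62--72. Numbering as in arXiv:1402.5607.

\item[] E. Hashorva and Z. Weng (2013). Limit laws for extremes of dependent stationary Gaussian arrays. {\it Statist. Probab. Lett.} {\bf 83}, 320--330.

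\item[] T. Hsing, J. H\"usler and R.-D. Reiss (1996). The extremes of a triangular array of normal random variables. {\it Ann. Appl. Probab.} {\bf 6}, 671--686.

\item[] J. H\"usler and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. {\it Statist. Probab. Lett.} {\bf 7}, 283--286.

\item[] Z. Kabluchko (2011). Extremes of independent Gaussian processes. {\it Extremes} {\bf 14}, 285--310.

\item[] Z. Kabluchko, M. Schlather and L. de Haan (2009). Stationary max-stable fields associated to negative definite functions. {\it Ann. Probab.} {\bf 37}, 2042--2065.

\item[] Y. Mittal and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. {\it Stochastic Process. Appl.} {\bf 3}, 1--18.

\item[] G.L. O'Brien (1987). Extreme values for stationary and Markov sequences. {\it Ann. Probab.} {\bf 15}, 281--291.

\item[] T. Opitz (2013). Extremal $t$ processes: elliptical domain of attraction and a spectral representation. {\it J. Multivariate Anal.} {\bf 122}, 409--413.

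\item[] A. Pr\'ekopa (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} {\bf 34}, 335--343.

\item[] I.J. Schoenberg (1951). On P\'olya frequency functions I. {\it J. Analyse Math.} {\bf 1}, 331--374.

\item[] R.L. Smith (1990). Max-stable processes and spatial extremes. Manuscript, University of Surrey.

\item[] J.A. Tawn (1990). Modelling multivariate extreme value distributions. {\it Biometrika} {\bf 77}, 245--253.

\end{itemize}
\end{document}
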